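# How Often to Re-Cluster: Near-Tight Bounds for Non-Convex Hierarchical Federated Learning with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning (FL) saves global communication by training inside clusters of clients, but it is not known how often the clusters should be rebuilt. We answer this question, up to logarithmic factors, for smooth non-convex losses in unrestricted dimension. Suppose that $N$ clients form $K\ge2$ clusters of size $b$, that communication inside a cluster is free, and that each topology serves $T_b$ of the $T$ global rounds on average. Clients compute stochastic gradients of any positive variance on fresh samples, within a sufficiently large polynomial budget. For smoothness $L$ and initial gap $\Delta$, the best worst-case squared gradient norm is $\tilde\Theta(L\Delta/(T\gamma))$, where
$$\gamma=\min\Big\{\sqrt b,\ 1+\sqrt{b/T_b}+(N/T_b)^{1/3}\Big\}.$$
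The lower bound covers randomized and data-dependent clustering and messages of any size. Up to logarithms, the longest period that keeps the full speed-up $\sqrt b$ is therefore $\max\{1,K/\sqrt b\}$, and the speed-up disappears once $T_b\ge N$. This happens although the data and the network never change.

**Index Terms**—*Hierarchical Federated Learning, Re-clustering, Non-convex Optimization, Lower Bounds.*

## 1 Introduction

In edge computing, nearby devices communicate much more cheaply with each other than with a remote parameter server (PS). Hierarchical FL uses this fact by grouping clients into clusters [1], [2]. The FedCH mechanism of Wang *et al.* [1] builds balanced clusters and rebuilds them every $T_b$ epochs. Rebuilding has a cost, and [1] leaves the best value of $T_b$ open.

In [1], re-clustering responds to changing client speeds. We study a question that arises even in a static system: how much global communication can clusters save, and how often must they be rebuilt to keep saving it? There are three difficulties. 1) *Loss of independence.* A random cluster represents the population at first, but the model soon depends on its members. 2) *Finite population.* Clients that have already influenced the model remain part of the objective, so they cannot be discarded. 3) *Powerful clusters.* A cluster may consult its members many times in one round, so lower bounds that count gradient evaluations do not apply.

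Our contributions are the following.

1) We give an algorithm with random re-clustering that improves on the rate $L\Delta/T$ of distributed gradient descent by the factor $\gamma$, up to a constant (Theorem 1).
2) We prove that no hierarchical protocol does better, up to logarithmic factors (Theorem 2). The hard losses are fixed before training. They infer the cluster topology from the model, and then place the information needed for further progress in different clusters.
3) We obtain the critical re-clustering period $\max\{1,K/\sqrt b\}$ (Corollary 1).

The results concern global rounds in the worst case and do not model stragglers. The lower bound uses exponentially large dimension and a fresh sample for every gradient. The gradient variance may be arbitrarily small, at a logarithmic cost, but it must be positive.

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

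## 2 Related Work

### 2.1 Federated Learning Acceleration

Random grouping helps hierarchical SGD [3], and extra communication inside a cohort can reduce the total cost of training [4]. These works analyze particular algorithms. Our algorithm uses the recursive gradient estimator of SARAH and SPIDER [5], [6], which has also been combined with local steps [7], [8].

The idea of letting one machine at a time consume fresh samples comes from distributed SVRG [9], [10]. For strongly convex sums, Jin *et al.* [11] show that the same samples can be reused across subproblems. Our results show that long-term reuse of a topology has a polynomial cost for non-convex losses.

### 2.2 Lower Bounds and Adaptive Reuse

Standard communication lower bounds choose the losses after the assignment to machines is fixed [12], or give each machine only its own loss [8]. Non-convex oracle bounds [13], [14] count gradient calls. So do recent bounds for individually smooth finite sums [15] and for sample reuse [16]. None of these gives a trade-off between rounds and re-clusterings.

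We borrow the chain structure and the clipping of queries from [13]. A weak signal spread over many components also appears in [15]. Identifying the contributors to an estimate is the tracing idea of adaptive data analysis [17]–[19], and losses that exploit what an iterate remembers about a sample appear in [20]. Lemma 1 adapts the cut-matching game [21] and its entropy analysis [22].

## 3 Preliminaries

TABLE 1: Main notation.

| Symbol | Definition |
|---|---|
| $N,\ K,\ b$ | numbers of clients and clusters, and cluster size $b=N/K$ |
| $T,\ R$ | numbers of global rounds and of topologies |
| $T_b$ | average re-clustering period $T/R$ |
| $Q$ | total number of gradient calls |
| $L,\ \Delta,\ \sigma^2$ | smoothness, initial gap and gradient variance |

### 3.1 Non-convex FL

Client $i\in[N]$ has a loss $f_i$, and the global loss is $F=\frac1N\sum_if_i$. Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants.

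**Assumption 1.** For given $L,\Delta,\sigma>0$:

1) Every $\nabla f_i$ is $L$-Lipschitz.
2) $F(0)-\inf F\le\Delta$.
3) A *call* to client $i$ at a point $w$ draws a fresh sample and returns an unbiased estimate of $\nabla f_i(w)$ with variance at most $\sigma^2$.

No similarity between clients is assumed.

### 3.2 Training Process

A *topology* is a partition of the clients into $K\ge2$ clusters of size $b$. In each round, every cluster makes adaptive calls to its own members and computes freely. At the end of the round, the clusters and the PS may exchange everything they know.

Between rounds, the PS may replace the topology by any rule, using random bits and all past information. A *protocol* uses $T$ rounds, at most $R$ successive topologies with $1\le R\le T$, and at most $Q$ calls. It then outputs a model $\hat w$.

### 3.3 Problem Formulation

We seek the minimax value
$$\mathcal E=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\hat w)\|^2,$$
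where the instances satisfy Assumption 1 in any finite dimension. Throughout,
$$\gamma=\min\Big\{\sqrt b,\ 1+\sqrt{b/T_b}+(N/T_b)^{1/3}\Big\}.\tag{1}$$

## 4 Algorithm Design

### 4.1 Random Re-clustering with Fresh Clients

A cluster can take $H$ accurate steps by sampling about $H^2$ members that have not been sampled before. It can evaluate its own used members directly. Used clients in other clusters cause a bias, which is harmless while they form at most a $1/H$ fraction of the population.

Let $J=\lfloor T/2\rfloor$, $J_b=\lceil J/R\rceil$, $\eta=1/(4L)$ and
$$H=\max\Big\{1,\Big\lfloor\min\big\{\sqrt b,\ \max\{\sqrt{b/J_b},\,(N/J_b)^{1/3}\}\big\}\Big\rfloor\Big\}.$$
Let $\hat\nabla f_i(w)$ be the average of $\lceil\sigma^2JH^2/(L\Delta)\rceil$ new calls. Its variance is at most $\nu^2=L\Delta/(JH^2)$.

**Algorithm 1.** Start at $0$ and perform $J$ iterations of two rounds each.

1. Every $J_b$ iterations, starting with the first, order the clients uniformly at random and cut the order into $K$ clusters. Reset the set $\mathcal W$ of used clients to $\emptyset$.
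2. In the first round, compute $g_0=\frac1N\sum_i\hat\nabla f_i(w_0)$ at the current model $w_0$.
3. In the second round, let $S$ be the first cluster with at least $H^2$ unused members. For $j=0,\dots,H-1$, it sets $w_{j+1}=w_j-\eta g_j$. If $j<H-1$, it takes its next $H$ unused members $\mathcal B$ and sets
$$g_{j+1}=g_j+\frac1N\sum_{i\in\mathcal W\cap S}d_i+\frac{N-|\mathcal W|}{NH}\sum_{i\in\mathcal B}d_i,$$
where $d_i=\hat\nabla f_i(w_{j+1})-\hat\nabla f_i(w_j)$. It then adds $\mathcal B$ to $\mathcal W$.
4. The next iteration starts from $w_H$.

The output is uniform among the $JH$ points $w_j$ with $j<H$.

### 4.2 Convergence Analysis

**Theorem 1.** Under Assumption 1, if $T\ge2$ and $Q\ge T^2N^3(1+\sigma^2/(L\Delta))$, then Algorithm 1 is a protocol and satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le CL\Delta/(T\gamma)$.

*Proof:* The algorithm uses $\lceil J/J_b\rceil\le R$ topologies. It computes at most $2JHN$ averaged gradients, and so makes at most $Q$ calls.

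If $H=1$, no client is ever used. If $H\ge2$, one of two cases holds.

- If $J_bH^2\le b$, only the first cluster is active, so $\mathcal W\subseteq S$.
- If $J_bH^3\le N$, then $|\mathcal W|\le N/H$. The clusters can serve $K\lfloor b/H^2\rfloor\ge N/(2H^2)\ge J_b$ iterations.

Thus $S$ always exists, and $|\mathcal W\setminus S|\le N/H$.

The sum defining $g_0$ does not depend on the grouping. The iterates therefore depend on the random order only through the positions already used. Given those entries and the past estimates, $\mathcal B$ is a uniform $H$-subset of $[N]\setminus\mathcal W$.

Let $e_j=g_j-\nabla F(w_j)$. The conditional mean of $e_{j+1}-e_j$ comes only from the clients in $\mathcal W\setminus S$, so its norm is at most $L\eta\|g_j\|/H$. The conditional variance is at most $L^2\eta^2\|g_j\|^2/H+2\nu^2$. Treating the martingale part and the bias separately gives
$$\mathbb E\|e_j\|^2\le\frac{4L^2\eta^2}{H}\sum_{l<j}\mathbb E\|g_l\|^2+4H\nu^2.$$
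Smoothness gives
$$F(w_{j+1})\le F(w_j)-\tfrac\eta2\|\nabla F(w_j)\|^2-\tfrac{3\eta}8\|g_j\|^2+\tfrac\eta2\|e_j\|^2.$$
Since $4L^2\eta^2=1/4$, summing over all steps yields
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{8L\Delta}{JH}+4H\nu^2=\frac{12L\Delta}{JH}.$$
Finally, $J_b\le2T_b$ implies $H\ge c\gamma$. □

## 5 Performance Limits

**Theorem 2.** Let $K\ge2$, $1\le R\le T$, $Q\ge1$ and $L,\Delta,\sigma>0$. Put $Z=2NTQ(1+L\Delta/\sigma^2)$. For every protocol there is an instance satisfying Assumption 1, of dimension at most $\exp(Z^C)$, on which
$$\|\nabla F(\hat w)\|^2\ge\frac{c\,L\Delta}{T\gamma\,\log^CZ}$$
with probability at least $3/4$.

The instance is a tree of tasks. Each task is to find a direction that certain *owners* know up to private noise. A solution reveals the set $U$ of clients that produced it, and $U$ selects the next task.

Section 5.1 chooses the owners. Sections 5.2 and 5.3 turn the tree into smooth losses, and Section 5.4 bounds what a cluster can reach. Section 5.5 combines these steps. Until then we assume $N\ge256C_0^2$, where $C_0=10^7$.

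### 5.1 An Ownership Rule That Learns the Topology

A *history* is a sequence $\alpha=(U_1,\dots,U_t)$ of subsets of $[N]$. We write $|\alpha|=t$ for its length and $\alpha U$ for its extension by $U$.

A *rule* assigns to each history an owner set $O_\alpha\subseteq[N]$ and an integer $m_\alpha\ge1$ with $|O_\alpha|\ge C_0m_\alpha$. Its *load* is $\sup_\alpha N\sqrt{m_\alpha}/|O_\alpha|$.

**Definition 1.** Fix the topologies of a run, and take a history with prefixes $\alpha_0,\dots,\alpha_t$. Given rounds $1\le r_0\le\dots\le r_t\le T$, call link $j$ *fast* if $r_{j-1}=r_j$, and *slow* otherwise. The history is *feasible* if the rounds can be chosen with the following property. For each block of consecutive fast links, a single cluster $S$ of that round satisfies
$$U_j\subseteq S\cap O_{\alpha_{j-1}},\qquad|U_j|\ge m_{\alpha_{j-1}}\tag{2}$$
for every $j$ in the block.

**Lemma 1.** There is a rule of load $O(\gamma)$, depending only on $N$, $b$ and $T_b$, under which every feasible history has length $O(T\log^2N)$.

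*Proof:* There are fewer than $T$ slow links. If $\gamma=\sqrt b$ and $b+1\le N/C_0$, take $O_\alpha=[N]$ and $m_\alpha=b+1$. Then no link is fast, and we are done.

Otherwise, put
$$m=\Big\lceil\frac{\gamma^2}{8C_0}\Big\rceil,\qquad n=\Big\lceil\frac1m\max\Big\{\frac{3b}2,\frac N{2\sqrt m}\Big\}\Big\rceil.$$
Then $m\le\min\{b,N/(8C_0)\}$ and $n\ge2$. We also have $n=O(T_b)$. Indeed, if $\gamma<\sqrt b$, then (1) gives $b/\gamma^2\le T_b$ and $N/\gamma^3\le T_b$. If $\gamma=\sqrt b$, then $b\ge N/(2C_0)$, so $n=O(1)$.

The rule repeats a cycle of two phases, starting afresh each time.

*Phase I: collecting groups.* This phase has $n$ links and builds $n$ disjoint groups of $m$ clients. The owners are the clients not yet grouped, of whom there are at least $N/4$, and $m_\alpha=m$. After the response $U$, the new group consists of the first $m$ elements of $U\cap O_\alpha$. If that set is too small, use the first $m$ elements of $O_\alpha$.

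*Phase II: separating groups.* Keep a multigraph on the groups, initially empty. Each group $j$ has a probability distribution $\pi_j$ on $[n]$, initially the point mass at $j$. Call $A\subseteq[n]$ *balanced* if $n/4\le|A|\le3n/4$. While some balanced $A$ has at most $n/32$ crossing edges, perform the following step.

1. Among the groups of degree below $128\ln n$, let $A_1$ contain those in $A$ with $\pi_j(A)\ge3/4$. Let $A_2$ contain those outside $A$ with $\pi_j(A)\le1/4$.
2. Play two links with $m_\alpha=1$. The clients of $A_1$ own the first, and those of $A_2$ own the second.
3. For $l=1,2$, choose a group $j_l\in A_l$ that meets the corresponding response, or any group in $A_l$ if none does.
4. Add the edge $j_1j_2$, and replace $\pi_{j_1}$ and $\pi_{j_2}$ by their average.

The two averaged distributions have total variation distance at least $1/2$. By Pinsker's inequality, the sum of the entropies grows by at least $1/4$ in each step. So there are at most $4n\ln n$ steps, and at most $n/16$ groups fail the degree condition.

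The sum $\sum_{j\in A}\pi_j([n]\setminus A)$ changes only at crossing edges, and by at most $1/2$ each time. So at most $n/16$ groups of $A$ fail the mass condition, and the same holds outside $A$. Hence $|A_1|,|A_2|\ge n/8$.

Each owner set of Phase II therefore has size at least $N/(16\sqrt m)\ge C_0$. The rule is well defined, and its load is $O(\sqrt m)=O(\gamma)$.

Now take a feasible history. At most $R-1$ of its complete cycles span a change of topology. Consider any other complete cycle, and let $k$ be its number of slow links.

Call a group *good* if a fast link created it. By (2), each good group lies in one cluster. Classify the good groups by cluster, and make every other group a class of its own. Each class has at most $b/m\le2n/3$ groups, so some union $A$ of classes is balanced.

Suppose an edge joins two good groups and comes from two fast links. By (2), both groups meet the same cluster, so the edge does not cross $A$. Thus at most $k(128\ln n+1)$ edges cross $A$. Since Phase II ended, $k\ge cn/\log N$.

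There are consequently at most $R+O(T\log N/n)$ cycles, each of length $O(n\log N)$. As $Rn=O(T)$, the lemma follows. □

### 5.2 Converting a Vector into a Label

The losses must test a solution against the clients' private noise. A direct test would expose that noise in the gradient. We therefore first convert the solution into a discrete label.

Let $d$ be a large integer, and let $\tilde O(\cdot)$ hide a factor $C\log^Cd$. Fix a smooth non-increasing function $\theta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\psi_\varrho(z)=\theta(\|z\|^2/\varrho^2)z$. For $\varrho\ge1$, this map is the identity on the ball of radius $\varrho$ and has norm at most $\sqrt2\varrho$. Its first two derivatives are $O(1)$.

**Lemma 2.** There exist $P=O(d^2)$, vectors $x(s)$ in the unit ball of $\mathbb R^d$ for $s\in\{\pm1\}^P$, a number $\tau\in(0,1)$ with $1/\tau=\tilde O(1)$, and a function $G(u;a)$ with the following properties. The function is affine in $a\in\mathbb R^d$, and $u$ contains a block $u^*$ indexed by $s$.

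1) $G_0=G-\frac12\|u\|^2$ vanishes outside a ball of radius $\tilde O(1)$, and its gradient is $\tilde O(1+\|a\|)$-Lipschitz.
2) Suppose $0.99\le\|a\|\le1.01$ and $\|\nabla_uG\|\le\tau^2$. Then the positive entries $u^*(s)$ with $\langle a,x(s)\rangle\ge0.35$ form a vector of norm at least $1/2$.

*Proof:* Take $k_1,\dots,k_P\in\{\pm1\}^d$, with $P=O(d^2)$ a power of two, such that the coordinates of a random $k_j$ are uniform and four-wise independent [23]. Put $x(s)=\frac1P\sum_js_jk_j$.

For $y\in\mathbb R^d$, let $y_j=\langle k_j,y\rangle$. Averaging over $j$ gives $\operatorname{avg}y_j^2=\|y\|^2$ and $\operatorname{avg}y_j^4\le3\|y\|^4$. Hence $\|x(s)\|\le1$. By Hölder's inequality,
$$\operatorname{avg}|y_j|\ge\|y\|/\sqrt3,\qquad\operatorname{avg}|y_j|^3\le\sqrt3\|y\|^3.\tag{3}$$

*Construction.* The dyadic intervals $I\subseteq[P]$ form a tree with $h=1+\log_2P$ levels. Let $\omega_I=|I|/P$, and let $I',I''$ be the children of $I$.

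The variable is $u=(y,(u_I)_I)$, where $u_I$ is indexed by $\{\pm1\}^I$ and $u^*=u_{[P]}$. Put $p_I=\psi_1(u_I/\sqrt{\omega_I})$ and
$$W_I(s)=1+\frac1{|I|}\sum_{j\in I}s_j\sin(y_j/2)\in[0,2],\qquad\bar W_I=\sum_sW_I(s)p_I(s)^2.$$
Let $\mathbf 1_I$ be the constant positive unit vector. With $\mu=1/(100h)$ and $\eta=1/(600h)$, define
$$G_1=\tfrac12\|y\|^2-\langle a,y\rangle-\mu\sum_I\omega_I\big[\bar W_I+\eta\langle p_I,\mathbf 1_I+p_{I'}\otimes p_{I''}\rangle\big].$$
The tensor product is omitted at leaves.

Let $\mathcal C=\{\|y\|\le2,\ u_I\ge0,\ \|u_I\|^2\le\omega_I\ \forall I\}$ and $\varrho_0=2\sqrt{h+4}$. The convex set $\mathcal C$ contains $0$ and lies in the ball of radius $\varrho_0/2$. With $\chi=\theta(\|u\|^2/\varrho_0^2)$, set
$$G=\tfrac12\chi\operatorname{dist}(u,\mathcal C)^2+\tfrac12(1-\chi)\|u\|^2+\tau\chi G_1.$$

In a direction $\dot u$, the second derivative of the $I$-th summand is
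$$O\Big(\tfrac1P\sum_{j\in I}\langle k_j,\dot y\rangle^2+\|\dot u_I\|^2+\|\dot u_{I'}\|^2+\|\dot u_{I''}\|^2\Big).$$
These bounds sum to $O(h\|\dot u\|^2)$. Likewise, $G_1$ and its gradient are $\tilde O(1+\|a\|)$ on the support of $\chi$. This proves 1).

*Reduction to $\mathcal C$.* Assume the hypotheses of 2). If $\|u\|\ge\varrho_0$, the first two terms of $G$ have radial derivative at least $\varrho_0/2$. For small $\tau$, this contradicts $\|\nabla G\|\le\tau^2$.

So $\nabla G=u-\bar u+\tau\nabla G_1(u)$, where $\bar u$ is the projection of $u$ on $\mathcal C$. It follows that $\|u-\bar u\|=\tilde O(\tau)$, and that
$$e:=\|\nabla G_1(\bar u)+(u-\bar u)/\tau\|=\tilde O(\tau).$$
The vector $(u-\bar u)/\tau$ is normal to $\mathcal C$ at $\bar u$. Choose $1/\tau=\tilde O(1)$ so large that $\|u-\bar u\|\le0.2$ and $7(e/(\mu\eta))^2\le0.005$.

From now on, evaluate everything at $\bar u$. Each level of the tree contributes at most $\mu/2$ to the gradient in $y$. Since $a$ lies in the ball of radius $2$, we get $\|y-a\|\le e+\mu h/2\le0.01$.

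The $I$-th block of the vector defining $e$ equals $-\mu\sqrt{\omega_I}\rho_I$, where
$$\rho_I=2(W_I-\lambda_I)p_I+\eta q_I+\nu_I.$$
Here $\lambda_I\ge0$ vanishes unless $\|p_I\|=1$, and $\nu_I\ge0$ is orthogonal to $p_I$. The vector $q_I$ is $\mathbf 1_I+p_{I'}\otimes p_{I''}$ plus a non-negative contribution from the parent, and $\|q_I\|\le4$. Put $\epsilon_I=\|\rho_I\|^2/\eta^2$, so that $7\sum_I\omega_I\epsilon_I\le0.005$.

*Propagation up the tree.* Wherever $W_I(s)\ge\lambda_I$, we have $\rho_I(s)\ge\eta q_I(s)$. Using this fact, and also taking the inner product of $\rho_I$ with $p_I$, we obtain
$$\sum_{s:\,W_I(s)\ge\lambda_I}q_I(s)^2\le\epsilon_I,\qquad\bar W_I\ge\lambda_I-3\eta-\epsilon_I.\tag{4}$$
The first inequality has three consequences.

- If $\|p_I\|<1$, then $\lambda_I=0$ and $\epsilon_I\ge1$. So $1-\|p_I\|^2\le\epsilon_I$ always holds.
- At a leaf, $\lambda_I\le\max W_I$ forces $\epsilon_I\ge1/2$. So $\lambda_I\ge\max W_I-4\epsilon_I$.
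- At an inner node, the vector $o=p_{I'}\otimes p_{I''}$ satisfies
$$\lambda_I+2\epsilon_I\ge\sum_sW_I(s)o(s)^2\ge\tfrac12(\bar W_{I'}+\bar W_{I''})-\epsilon_{I'}-\epsilon_{I''}.$$

Combine these bounds with the second inequality in (4), multiply by $\omega_I$, and sum over the tree. This gives
$$\bar W_{[P]}\ge\max W_{[P]}-3\eta h-7\sum_I\omega_I\epsilon_I\ge\max W_{[P]}-0.01.$$

Also $\|p_{[P]}\|=1$, because $\epsilon_{[P]}<1$. So at least half of its squared mass lies on strings with $W_{[P]}(s)\ge\max W_{[P]}-0.02$. For these strings, (3) and $|2\sin(t/2)-t|\le|t|^3/24$ give
$$\langle y,x(s)\rangle\ge\frac{\|y\|}{\sqrt3}-\frac{\sqrt3}{12}\|y\|^3-0.04\ge0.37.$$
Thus $\langle a,x(s)\rangle\ge0.35$. Since $1/\sqrt2-0.2>1/2$, statement 2) follows. □

We use $G$ at a variable scale $\zeta\ge0$. Put $\Phi(\zeta,u;a)=\zeta^2G_0(u/\zeta;a)$ and $\Phi(0,u;a)=0$. The gradient of $\Phi$ equals $\zeta$ times a compactly supported Lipschitz function of $u/\zeta$. Hence
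$$\nabla\Phi\text{ is }\tilde O(1+\|a\|)\text{-Lipschitz},\qquad\|\nabla\Phi\|\le\tilde O(1+\|a\|)\,\zeta.\tag{5}$$

### 5.3 Construction of the Losses

Fix the rule of Lemma 1. Choose $M=O(T\log^2N)$ so that no history of length $M-1$ is feasible. Every history $\alpha$ with $|\alpha|<M$ has:

- a matrix $V_\alpha$ with columns $v_{\alpha,0},\dots,v_{\alpha,N}\in\mathbb R^d$;
- a vector $a_\alpha\in\mathbb R^d$;
- variables $u_\alpha$ as in Lemma 2, and $z_\alpha$ indexed by $s\in\{\pm1\}^P$.

The model is $w=(u_\alpha,z_\alpha)_\alpha$.

*Reading a label.* Let $[t]_0^1$ denote clipping to $[0,1]$. For the scores $c_i=\langle v_{\alpha,i},x(s)\rangle$, put $\phi_i=\frac\pi2[100Nc_i-1]_0^1$ and
$$D_{\alpha U}(s)=[12c_0-3]_0^1\prod_{i\in U}\sin\phi_i\prod_{i\in[N]\setminus U}\cos\phi_i.$$
Then $\sum_UD_{\alpha U}(s)^2\le1$, with equality when $c_0\ge1/3$. Moreover, $D_{\alpha U}(s)>0$ implies
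$$c_0>\tfrac14,\qquad c_i>\tfrac1{100N}\ \ (i\in U),\qquad c_i<\tfrac2{100N}\ \ (i\in[N]\setminus U).\tag{6}$$

*Activating the next task.* For $1\le t\le M$, let $z^t=(z_\alpha)_{|\alpha|=t-1}$. Let $\tilde z^t$ be the positive part of $\psi_\varrho(z^t)$. For $\beta=\alpha U$ of length $t$, define
$$Y_\beta=\big(D_\beta(s)\tilde z_\alpha(s)\big)_s,\qquad\xi_\beta=\|Y_\beta\|\big(1-\theta(\|Y_\beta\|/\delta)\big),\qquad\zeta_\beta=\frac{\xi_\beta}{\sqrt{1+\|\xi^t\|^2}},$$
where $\xi^t=(\xi_\beta)_{|\beta|=t}$. Set $\zeta_\emptyset=1$. We say that $w$ *opens* $\beta$ if $\zeta_\beta>0$. For $\beta\ne\emptyset$, this requires $\|Y_\beta\|>\delta$.

Fix a smooth non-decreasing $\Gamma$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Define
$$f(w;a,V)=\tfrac12\|w\|^2-\kappa\sum_\alpha\langle z_\alpha,u_\alpha^*\rangle+\sum_\alpha\Phi(\zeta_\alpha,u_\alpha;a_\alpha)-B\sum_{t=1}^M\Gamma(\|\xi^t\|^2).$$

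*Choice of constants.* Let $A=1+\max_\alpha\|a_\alpha\|$. By (5),
$$\Big|\frac\partial{\partial\xi_\beta}\sum_\alpha\Phi(\zeta_\alpha,u_\alpha;a_\alpha)\Big|\le\frac{\tilde O(A)\,\xi_\beta}{1+\|\xi^t\|^2}.\tag{7}$$
Choose $B=\tilde O(1)$, at least $2$, so that (7) is at most $B\xi_\beta$ whenever $A\le3$.

For $A\le3$, the last two sums in $f$ have gradient $\tilde O(1)$ in the variables of any one level, uniformly in $\varrho\ge1$ and $\delta$. We can therefore choose $\varrho=\tilde O(1)$ so that $\|\nabla f\|\le1$ implies $\|z^t\|\le\varrho$ for all $t$, whenever $\kappa\le1/2$. Finally, set $\kappa=\tau^2/(4\varrho)$ and $\delta=\kappa2^{-NM}/32$.

**Lemma 3.** The gradient of $f$ is $\tilde O(A)$-Lipschitz, and $f(0)-\inf f\le\tilde O(AM)$. If $\Xi$ has independent standard Gaussian entries, then for every $w$ and $\sigma_0>0$,
$$\mathbb E\|\nabla f(w;a,V+\sigma_0\Xi)-\nabla f(w;a,V)\|^2\le\tilde O(A^2MN^4\sigma_0^2).\tag{8}$$

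*Proof:* The quadratic part of $f$ is non-negative, and the other terms are $\tilde O(A)$ per level. This bounds the gap.

Let $\Psi_t$ collect the terms that involve $\xi^t$, viewed as a function of $(Y_\beta,u_\beta)_{|\beta|=t}$. The Hessian of $\xi_\beta$ in $Y_\beta$ is $O(1/\|Y_\beta\|)$. By (7), $|\partial\Psi_t/\partial\xi_\beta|\le\tilde O(A)\|Y_\beta\|$. Together with (5), this shows that $\nabla\Psi_t$ is $\tilde O(A)$-Lipschitz and has norm $\tilde O(A)$.

Write $Y=\mathcal D\tilde z^t$. The map $\mathcal D$ is a contraction, with one block for each pair $(\alpha,s)$. Since $\nabla_{Y_\beta}\Psi_t$ is a multiple of $Y_\beta$, the vector $\mathcal D^\top\nabla_Y\Psi_t$ vanishes wherever $\tilde z^t$ does. So the positive part creates no kink, and
$$\nabla_{z^t}\Psi_t=\psi_\varrho'(z^t)^\top\mathcal D^\top\nabla_Y\Psi_t.$$
This gradient is $\tilde O(A)$-Lipschitz. Different $\Psi_t$ use disjoint variables, which proves smoothness.

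The perturbation changes each score by a Gaussian of variance at most $\sigma_0^2$. So each block of $\mathcal D$ changes by $O(N^4\sigma_0^2)$ in mean square. If $\tilde{\mathcal D}$ is the perturbed map, the gradient at level $t$ changes by at most
$$O(1)\|(\tilde{\mathcal D}-\mathcal D)^\top\nabla_Y\Psi_t\|+\tilde O(A)\|(\tilde{\mathcal D}-\mathcal D)\tilde z^t\|,$$
where $\nabla_Y\Psi_t$ is taken at the unperturbed point. Squaring, taking expectations and summing over $t$ gives (8). □

**Lemma 4.** Suppose that $|\|v_{\alpha,0}\|-1|\le0.005$ and $\|a_\alpha-v_{\alpha,0}\|\le0.005$ for all $\alpha$. If $\|\nabla f(w;a,V)\|\le\kappa/16$, then $w$ opens a history of length $M$.

*Proof:* By the choice of $\varrho$, the clipping $\psi_\varrho$ is inactive. We show that $\sum_{|\alpha|=t-1}\zeta_\alpha^2\ge1/2$ implies $\|\xi^t\|\ge1$. The lemma then follows by induction from the root. Suppose instead that $\|\xi^t\|<1$.

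For $|\alpha|=t-1$, let $e_\alpha=u_\alpha+\nabla_u\Phi(\zeta_\alpha,u_\alpha;a_\alpha)$. When $\zeta_\alpha>0$, this equals $\zeta_\alpha\nabla G(u_\alpha/\zeta_\alpha;a_\alpha)$. The vectors $e_\alpha$ have joint norm at most $\kappa/16+\kappa\varrho\le\tau^2/2$. So the histories with $\|e_\alpha\|\le\tau^2\zeta_\alpha$ carry $\sum\zeta_\alpha^2\ge1/4$.

Let $\mathcal J$ be the set of pairs $(\alpha,s)$ at this level with $u_\alpha^*(s)>0$ and $\langle v_{\alpha,0},x(s)\rangle\ge1/3$. Lemma 2 gives $\|u^*_{\mathcal J}\|\ge1/4$.

Since $\Gamma'(\|\xi^t\|^2)=1$, the choice of $B$ gives $-\partial\Psi_t/\partial\xi_\beta\ge B\xi_\beta$. Consequently,
$$-\frac{\partial f}{\partial z_\alpha(s)}=\kappa u_\alpha^*(s)-z_\alpha(s)+\Lambda_\alpha(s)\tilde z_\alpha(s),\qquad\Lambda_\alpha(s)=\sum_U\lambda_{\alpha U}D_{\alpha U}(s)^2.$$
Here every $\lambda_\beta$ is non-negative, and $\lambda_\beta\ge B\ge2$ when $\|Y_\beta\|\ge2\delta$.

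Let $\mathcal J'\subseteq\mathcal J$ contain the pairs with $z_\alpha(s)>0$ and $\Lambda_\alpha(s)<1$. For such a pair, at least half of $\sum_UD_{\alpha U}(s)^2=1$ comes from histories with $\|Y_{\alpha U}\|<2\delta$. Hence $\|z_{\mathcal J'}\|^2\le8\delta^22^{NM}\le(\kappa/8)^2$.

On $\mathcal J\setminus\mathcal J'$, the negative partial derivative is at least $\kappa u^*_\alpha(s)$. On $\mathcal J'$, it is at least $\kappa u_\alpha^*(s)-z_\alpha(s)$. Thus $\|\nabla f\|\ge\kappa/4-\kappa/8$, a contradiction. □

*The instance.* Draw all entries of all $V_\alpha$ independently from $\mathcal N(0,1/d)$. Give client $i$ the vectors
$$a^i_\alpha=\frac N{|O_\alpha|}\big(v_{\alpha,0}+10\sqrt{m_\alpha}\,v_{\alpha,i}\big)\ \text{ if }i\in O_\alpha,\qquad a^i_\alpha=0\ \text{ otherwise}.$$
Its loss is $f_i(w)=\mathbb E_\Xi f(w;a^i,V+\sigma_0\Xi)$. A call draws a fresh $\Xi$ and returns $\nabla f(w;a^i,V+\sigma_0\Xi)$.

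Take $\sigma_0=Z^{-C_1}$ for a large absolute constant $C_1$. Then take $d=\lceil Z^{C_2}\rceil$ for a much larger absolute constant $C_2$.

Call $V$ *regular* if $\|V_\alpha^\top V_\alpha-I\|\le10^{-3}$ for every $\alpha$. For regular $V$, the load bound gives $\|a_\alpha^i\|=O(\gamma)$. Also, $\bar a=\frac1N\sum_ia^i$ satisfies the hypothesis of Lemma 4, because $|O_\alpha|\ge C_0m_\alpha$.

### 5.4 What a Cluster Can Reach

A call *opens* the histories that its point opens under the noisy matrices $\tilde V=V+\sigma_0\Xi$ of that call. A history is *public* if a call in an earlier round opened it. We treat the output as the only call of round $T+1$, with $\tilde V=V$.

**Lemma 5.** With probability at least $3/4$, $V$ is regular and the following holds for every call. Suppose that a call of cluster $S$ opens $\alpha U$ and that $\alpha$ is not public. Then an earlier call of $S$ in the same round opened $\alpha$, and
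$$U\subseteq S\cap O_\alpha,\qquad|U|\ge m_\alpha.$$

*Proof:* Fix the protocol's random bits, and give it the following extra information.

- A call of $S$ reveals its whole $\tilde V$ to $S$. It also reveals $(a^i_\alpha)_{i\in S}$ for every opened $\alpha$ with $|\alpha|<M$.
- At the end of a round, everyone learns all of this, together with the true $V_\alpha$ of those histories.

This information determines the real answers, since $\Phi(0,u;a)$ does not depend on $a$.

For $d\ge CN$, standard Gaussian matrix bounds [24] show that each of the events $\|V_\alpha^\top V_\alpha-I\|>10^{-3}$ and $\|\Xi_\alpha\|>2\sqrt d$ has probability at most $2e^{-cd}$. There are at most $2^{NM}$ relevant histories. So with probability at least $7/8$, none of these events occurs in any call. Denote this good event by $\Omega$.

Fix a call of $S$, and condition on everything revealed to $S$ before it. The query point is then fixed. Every revealed item is a linear function of the Gaussian variables, selected on the basis of earlier items. So the conditional law is the usual Gaussian posterior.

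Let $\alpha$ be non-public. If $S$ has already opened $\alpha$ in this round, let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}$ on
$$\operatorname{span}\{\mathbf e_0+10\sqrt{m_\alpha}\,\mathbf e_i:i\in S\cap O_\alpha\}.$$
Otherwise, let $\Pi=0$. The only observations of $V_\alpha$ are $V_\alpha\Pi$ and some number $k\le Q$ of noisy copies. Let $\hat V$ be the sum of these copies divided by $k+d\sigma_0^2$.

For every $s$, the score vector $\tilde V_\alpha^\top x(s)$ is conditionally Gaussian. Its mean is
$$\Pi V_\alpha^\top x(s)+(I-\Pi)\hat V^\top x(s),$$
and its covariance is at most $(1/d+\sigma_0^2)I\preceq2\sigma_0^2I$.

Call $(\alpha,s)$ *deviant* if this vector is more than $1/(200N)$ away from its mean. This has conditional probability at most $2(N+1)\exp(-c/(N^3\sigma_0^2))$. We have $\sum_t\|\tilde z^t\|^2\le2M\varrho^2$. By Markov's inequality, the deviant pairs carry squared mass above $\delta^2$ with probability at most
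$$4M\varrho^2\delta^{-2}(N+1)\exp\big(-c/(N^3\sigma_0^2)\big).$$
A call is specified by its round, cluster and position, so there are at most $TNQ+1$ possibilities. By the choice of $\sigma_0$, with probability at least $7/8$ no call has deviant mass above $\delta^2$.

Assume this event and $\Omega$. Then
$$\|\hat V\|\le\frac{Q(2+2\sigma_0\sqrt d)}{d\sigma_0^2}\le\frac1{200N}.$$
If the call opens $\alpha U$, some non-deviant $s$ has $D_{\alpha U}(s)>0$. Its scores satisfy (6). They are also within $1/(100N)$ of the vector $c^*=\Pi V_\alpha^\top x(s)$, and $\|c^*\|\le2$.

In particular, $c_0^*\ge0.24$. So $\Pi\ne0$, which means that $S$ had opened $\alpha$.

Every vector in the range of $\Pi$ has $c_i^*=0$ for $i\in[N]\setminus(S\cap O_\alpha)$. By (6), $U\subseteq S\cap O_\alpha$.

Such a vector also satisfies $\sum_{i\ge1}c^*_i=10\sqrt{m_\alpha}\,c_0^*$. Therefore
$$2.4\sqrt{m_\alpha}\le\sum_{i\in U}c_i^*+0.03\le2\sqrt{|U|}+0.03,$$
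which gives $|U|\ge m_\alpha$. □

### 5.5 Proof of Theorem 2

Since $f$ is affine in $a$, we have $F=\mathbb E_\Xi f(\cdot;\bar a,V+\sigma_0\Xi)$. For regular $V$, inequality (8) and the choice of $\sigma_0$ give two facts. The gradient $\nabla F$ is everywhere within $\kappa/32$ of $\nabla f(\cdot;\bar a,V)$. Every call has variance at most $\sigma^2/(L\Delta)$.

Suppose that the event of Lemma 5 holds and that $\|\nabla F(\hat w)\|\le\kappa/32$. By Lemma 4, the output opens a history of length $M$. By Lemma 5, its prefix $\alpha_{M-1}$ is public.

Let $r_j$ be the first round in which the prefix $\alpha_j$ was opened. Lemma 5 gives $r_0\le\dots\le r_{M-1}\le T$. For a block of fast links, take a cluster that opened the last history of the block in that round. Applying Lemma 5 backwards along the block shows that this cluster satisfies (2) throughout. So $\alpha_{M-1}$ is feasible, contrary to the choice of $M$.

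Hence, for some regular $V$, we have $\|\nabla F(\hat w)\|>\kappa/32$ with probability at least $3/4$. By Lemma 3, this instance has smoothness at most $L_0=\tilde O(\gamma)$ and gap at most $\Delta_0=\tilde O(M)$, where we take $L_0,\Delta_0\ge1$.

Replace each $f_i(w)$ by $(\Delta/\Delta_0)f_i(\lambda w)$, with $\lambda^2=L\Delta_0/(L_0\Delta)$. Squared gradients and variances are multiplied by $L\Delta/(L_0\Delta_0)$. Assumption 1 now holds, and the squared gradient at the output is at least
$$\frac{\kappa^2L\Delta}{1024L_0\Delta_0}\ge\frac{cL\Delta}{T\gamma\log^CZ}.$$
The dimension is $2^{O(NM+P)}\le\exp(Z^C)$.

It remains to treat $N<N_0=256C_0^2$. Take the instance for $NN_0$ virtual clients and the same $K$, and let each real client hold the average of $N_0$ virtual losses. A protocol for the real clients is then a protocol for the virtual ones. Both $Q$ and $\gamma$ change by at most constant factors. □

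### 5.6 The Critical Re-clustering Period

**Corollary 1.** Under the conditions of Theorem 1,
$$\frac{cL\Delta}{T\gamma\log^CZ}\le\mathcal E\le\frac{CL\Delta}{T\gamma}.$$
With $T_b^*=\max\{1,K/\sqrt b\}$, the speed-up $\gamma$ behaves as follows.

1) If $T_b\le T_b^*$, then $\gamma=\sqrt b$.
2) If $T_b=\lambda T_b^*$ with $\lambda\ge1$, then $\gamma\le1+2\sqrt b\,\lambda^{-1/3}$.
3) If $T_b\ge N$, then $\gamma\le3$.

*Proof:* The bounds on $\mathcal E$ are Theorems 1 and 2. The three statements follow from (1) and $K/\sqrt b=N/b^{3/2}$. □

The two decaying terms in (1) correspond to the two cases of Algorithm 1. For $T_b\le b/K^2$, the square-root term is the larger one, and a single cluster does all the local training. For longer periods, the cube-root term is larger, and training moves from cluster to cluster.

## 6 Conclusion

We have determined, up to logarithmic factors, how the worst-case accuracy of non-convex hierarchical FL depends on the cluster size, the number of rounds and the number of re-clusterings. A topology wears out with use even in a static system. No clustering criterion avoids this, and random re-clustering is near-optimal at every period.

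Our lower bound needs stochastic gradients on fresh samples and very high dimension. We leave open whether the same trade-off holds for exact gradients or in polynomial dimension, and how it interacts with heterogeneous client speeds.

## References

[1] Z. Wang, H. Xu, J. Liu, Y. Xu, H. Huang, and Y. Zhao, "Accelerating federated learning with cluster construction and hierarchical aggregation," *IEEE Trans. Mobile Computing*, 2023.

[2] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *IEEE ICC*, 2020.

[3] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *AAAI*, 2022.

[4] K. Yi, T. Kharisov, I. Sokolov, and P. Richtárik, "Cohort squeeze: Beyond a single communication round per cohort in cross-device federated learning," arXiv:2406.01115, 2024.

[5] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *ICML*, 2017.

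[6] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[7] T. Murata and T. Suzuki, "Bias-variance reduced local SGD for less heterogeneous federated learning," in *ICML*, 2021.

[8] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *NeurIPS*, 2022.

[9] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods by sampling extra data with replacement," *JMLR*, 2017.

[10] O. Shamir, "Without-replacement sampling for stochastic gradient methods," in *NeurIPS*, 2016.

[11] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

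[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[15] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optim
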